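\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Audit}{\mathrm{Audit}}

\title{On the Value of Knowing the Variation Budget\\ in Non-stationary Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a learner gains from knowing the variation budget $V$ in non-stationary stochastic optimization with bandit feedback. For smooth and strongly concave objectives, \citet{wang} showed that the optimal dependence on $V$ and $T$ can be attained without this knowledge. We treat an arbitrary class of objectives, with arbitrary side information and an arbitrary bounded metric of change. For every class, one policy that is not told $V$ has dynamic regret $O(\cR^+(T,V)\log^2T+\sqrt T\log^{3/2}T)$ on every fixed sequence, simultaneously for all $V\ge2$. Here $\cR^+(T,V)$ is the minimax regret when $V$ is known and nature may revise its plan once per unit of budget. When the benchmark allows no revisions, every known-budget rate $V^{1-\alpha}T^\alpha$ with $\alpha\ge1/2$ is still attained, by an efficient black-box reduction. We also prove that the term $\sqrt T$, the threshold $1/2$ and the revisions are all necessary. In particular, adaptivity can fail: in one class, not knowing $V$ costs a factor $T^{1/8}$.
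\end{abstract}

\section{Introduction}

A seller who adjusts prices as demand drifts must optimize a function that changes while it is being learned. \citet{bgz} introduced the standard model of such problems. Nature fixes objectives $f_1,\dots,f_T$ from a known class $\mathcal F$ of functions on a domain $\mathcal X$. In period $t$ the learner selects $x_t\in\mathcal X$ and observes a reward $y_t$ with mean $f_t(x_t)$. Performance is measured by
\begin{equation}
\text{(dynamic regret)}\qquad \E\left[\sum_{t=1}^T f_t^*-f_t(x_t)\right],\qquad\text{where } f_t^*=\sup_{x\in\mathcal X}f_t(x),
\end{equation}
and nature is limited by a variation budget,
\begin{equation}\label{eq:budget}
\Var(f_1,\dots,f_T):=\sum_{t=1}^{T-1}c(f_t,f_{t+1})\le V.
\end{equation}
The usual metric is $c(f,g)=\|f-g\|_\infty$. Let $\cR(T,V)$ be the minimax regret of a learner who is told $V$. For smooth and strongly concave objectives it is of order $V^{1/3}T^{2/3}$ \citep{bgz}. Other classes and other metrics have other rates \citep{cww}.

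\paragraph{The adaptivity problem.}
The budget describes the future, so it is rarely available. \citet{bgz} asked whether one policy can be nearly optimal for all budgets at once. The question makes sense for every class $\mathcal F$, and there is reason to doubt a general positive answer. With bandit feedback, adapting to other unknown parameters, such as the smoothness of the objective or the size of a policy class, has a polynomial cost \citep{lc,mz}.

\paragraph{Existing results.}
Positive answers are known for multi-armed and contextual bandits \citep{ago,cllw}. The method of \citet{csz} applies widely, but it adds a term of order $T^{3/4}$. The framework of \citet{wl} avoids this term, provided that a base algorithm produces valid optimistic reward estimates in nearly stationary environments. \citet{wang} built such an algorithm for smooth and strongly concave objectives on $\mathbb R^d$, obtaining regret $\tilde O(d^2V^{1/3}T^{2/3}+d^{3/2}\sqrt T)$. He also showed that an anytime high-probability bound against stationary benchmarks supplies the required estimates.

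Each of these results proves a particular regret formula, which must then be compared with a lower bound for the class at hand. None of them says that a rate attainable with knowledge of $V$ is attainable without it.

\paragraph{Our contributions.}
We prove statements of that kind with no structural assumption on $\mathcal F$, and we determine their limits. Let $\cR^+(T,V)$ be the known-budget minimax regret when nature may also revise its planned sequence at most $V$ times after seeing the play so far. This value lies between $\cR(T,V)$ and the minimax regret against a fully adaptive adversary.

\begin{enumerate}
\item \emph{Every class} (Theorem~\ref{thm:main}). One policy has regret
\[
O\big(\cR^+(T,V)\log^2T+\sqrt T\log^{3/2}T\big)
\]
on every fixed sequence of variation at most $V$, for all $V\ge2$. The constant is absolute. The minimax regret may have any shape as a function of $T$ and $V$, and it may be far below $\sqrt{VT}$.
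\item \emph{Every power law with exponent at least $1/2$} (Theorem~\ref{thm:oblivious}). If the rate $V^{1-\alpha}T^\alpha$ with $\alpha\ge1/2$ is attainable on fixed sequences when $V\ge1$ is known, then it is attainable up to logarithmic factors when $V$ is unknown. The reduction is efficient, uses the known-budget policy as a black box, and needs its guarantee only in expectation.
\item \emph{Sharpness} (Theorems~\ref{thm:sqrt} and~\ref{thm:fail}). The term $\sqrt T$ cannot be replaced by a smaller power of $T$. The second result is false for every $\alpha\in(0,1/2)$. The first result is false, by a factor $T^{1/8}$, with $\cR$ in place of $\cR^+$.
\end{enumerate}

The upper bounds rest on a feature that separates the budget from other unknown parameters. In ordinary model selection, the algorithm for a larger model has a larger start-up cost, which makes it expensive to try. A policy for a larger budget can be made to have a \emph{smaller} start-up cost. It can therefore be tried on a few random intervals, and it takes over only if it is seen to earn more than the current policy.

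\subsection{Assumptions and notations}

We impose the following assumptions throughout.
\begin{enumerate}
\item \emph{(Observed bounded rewards).} Each $f\in\mathcal F$ comes with a law for the feedback at each $x\in\mathcal X$. Given $f_t$ and $x_t$, the feedback is drawn independently of the past. It contains a reward $y_t\in[0,1]$ with mean $f_t(x_t)$, and it may contain anything else. Two members of $\mathcal F$ may have equal means and different feedback laws.
\item \emph{(Bounded metric).} The function $c$ is a pseudo-metric on $\mathcal F$ with values in $[0,1]$.
\item \emph{(Measurability).} All spaces are standard Borel, and the feedback laws, $c$ and $f\mapsto f^*$ are Borel. Minimax values are taken over Borel policies. Nature's strategies and the policies we construct may be universally measurable.
\end{enumerate}
The model includes gradient feedback alongside the reward, contextual bandits and episodic reinforcement learning. In the last two cases an action is a decision rule. The metric may be an $L_p$ distance, a distance between parameters, or $\mathbf 1\{f\ne g\}$.

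We call $f_t^*-f_t(x)\in[0,1]$ the \emph{gap} of $x$ in period $t$. For a policy $\pi$, let $R_\pi(V)$ be the supremum of its regret over fixed sequences satisfying Eq.~\eqref{eq:budget}, so that $\cR(T,V)=\inf_\pi R_\pi(V)$.

To define $\cR^+(T,V)$, let nature hold a planned sequence for the remaining periods and follow it. Between periods it may \emph{revise} the plan. Both the decision to revise and the new plan may depend on all past actions and feedback. On every history there must be at most $V$ revisions, and the realized sequence must satisfy Eq.~\eqref{eq:budget}. Then $\cR^+(T,V)$ is the infimum over policies of the worst expected regret against such strategies.

We assume $T\ge2$ and put $L=\lceil\log_2T\rceil+1$ and $\sigma=12\sqrt{T\ln T}$. Note that $\sigma\ge 2L$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log T$. A \emph{dyadic interval} is a set of periods $(i2^j,(i+1)2^j]\subseteq[1,2^{L-1}]$, so each period lies in $L$ of them. We write $\Var(I)$ for the variation of $(f_t)_{t\in I}$. Two elementary facts are used repeatedly.
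\begin{itemize}
\item[(F1)] Passing to a subsequence does not increase variation, and neither does padding a sequence with copies of its last term. Since gaps are non-negative, a regret bound for length $n$ also holds on shorter sequences and up to any stopping time.
\item[(F2)] A sequence $g$ of length $\ell$ can be cut into at most $1+\Var(g)/v+\ell/n$ consecutive pieces, each of length at most $n$ and variation at most $v$. To see this, cut greedily. Every piece but the last has length $n$, or has variation above $v$ once the next increment is added.
\end{itemize}

\subsection{Other related works}

The closest work in technique is that of \citet{mzhang}, who attains near-optimal switching regret in adversarial multi-armed bandits without knowing the number of switches; see also \citet{qw}. That algorithm separates learning periods from testing periods at random, searches dyadic intervals for improvements, and becomes more responsive when it finds them. We use these three ideas. Its analysis relies on exponential weights over finitely many arms, whereas we have no access to the inside of the policies that we combine. Both papers assume a fixed sequence, as our guarantees do. \citet{mz} show that such adaptation of switching regret is impossible against adaptive adversaries.

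Randomized tests at many time scales go back to \citet{ago}, \citet{cllw} and \citet{wl}. Dyadic covers are standard for interval regret \citep{dgs}, and comparing black boxes through their rewards underlies regret balancing \citep{app}. \citet{liu} give known-budget bounds for bandit convex optimization. \citet{jz} study adaptivity in dynamic pricing, and \citet{xzhang} studies adaptation costs in multi-armed bandits with both a variance budget and a variation budget.

\section{Recoverable policies}

A minimax policy carries no guarantee once its budget has been exceeded. In this section we convert it into a policy whose guarantee survives any past.

\begin{definition}\label{def:rec}
Let $a,b,\rho>0$. A policy $B$ is \emph{$(a,b,\rho)$-recoverable} if, from every internal state that it can reach between periods, its expected regret on every fixed continuation $g=(g_1,\dots,g_\ell)$ is at most
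\[
a+b\,\Var(g)+\rho\ell .
\]
\end{definition}

Here $a$ is the start-up cost, $b$ is the cost per unit of change, and $\rho$ is the running cost. Let $r(n)$ be the minimax regret over $n$ periods when nature may use variation at most $2$ and at most one revision. By padding, $r(n)$ is non-decreasing in $n$.

\begin{lemma}\label{lem:self}
For every $n$ and every $r>r(n)$ there is a $(4r,8r,4r/n)$-recoverable policy.
\end{lemma}

\begin{proof}
Take a policy $A$ with worst-case regret at most $r$ in the game defining $r(n)$. By Kuhn's theorem \citep{aumann}, we may assume that $A$ draws each action from a distribution determined by the history $H$ of its actions and feedback. For $|H|\le n$, define
\[
W(H)=\sup\big\{\text{expected regret of $A$ continued from $H$ on $g$}\;:\;|g|=n-|H|,\ \Var(g)\le1/2\big\}.
\]
Then $W(\emptyset)\le r$. The policy $B$ runs $A$, and after each period it erases the history if $|H|=n$ or $W(H)>2r$. In words, $B$ restarts whenever some slowly changing future would hurt it. Every state of $B$ satisfies $W(H)\le2r$.

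Consider a fresh run of $A$ on a fixed sequence of variation at most $1/2$, and let $q$ be the probability that it reaches a history with $W(H)>2r$. Nature can play this sequence and, at the first such history, revise to a continuation of variation at most $1/2$ with expected regret above $2r$. (The set $\{W>2r\}$ is analytic, and the continuation can be selected in a universally measurable way by the Jankov--von Neumann theorem; see \citealp[Proposition 7.49]{bs}.) This strategy uses one revision and variation at most $1/2+1+1/2$. Hence $2rq\le r$, that is, $q\le1/2$.

Now start $B$ in any state, on a sequence of length at most $n$ and variation at most $1/2$. The run in progress costs at most $2r$ in expectation. Each later run starts with fewer than $n$ periods left. Given the past, it costs at most $r$ and ends in a restart with probability at most $1/2$. The total is at most $2r+r(1+\frac12+\frac14+\cdots)=4r$. Applying this to each piece in (F2), with $v=1/2$, proves the lemma.
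\end{proof}

The next lemma relates short games to the game of length $T$.

\begin{lemma}\label{lem:concat}
If $Nn\le T$, then $N\,r(n)\le\cR^+(T,3N-1)$ and $N\,\cR(n,1)\le\cR(T,2N-1)$.
\end{lemma}

\begin{proof}
Fix a policy $\pi$ and $\varepsilon>0$. We choose nature's strategy on $N$ consecutive blocks of length $n$, one block at a time. Once the strategies for the earlier blocks are fixed, $\pi$ induces a randomized policy on the next block, with the earlier history as its private randomness. Against this policy some strategy with variation at most $2$ and at most one revision, depending only on the history within the block, forces regret at least $r(n)-\varepsilon$.

Concatenate these strategies and pad to length $T$. The result uses at most $N$ revisions and variation at most $2N+(N-1)$, and it forces regret at least $N(r(n)-\varepsilon)$. The second inequality follows in the same way from fixed sequences of variation at most $1$.
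\end{proof}

\begin{remark}\label{rem:restart}
Revisions do not change the order of the usual restarting bound. Let $c$ be the sup-norm distance. Suppose a policy has expected regret at most $G$ against the best single action on every fixed sequence of length $n$. Its dynamic regret on such a sequence $g$ is at most $G+2n\min\{1,\Var(g)\}$ \citep{bgz}.

Restart this policy every $n$ periods. In each batch, apply the bound to the plan $g$ held at the start of the batch, and charge a further $n$ if a revision occurs. The quantity $\min\{1,\Var(g)\}$ is at most the realized variation in the batch plus the indicator of a revision. Therefore
\[
\cR^+(T,V)\le\lceil T/n\rceil G+5nV .
\]
Thus $\cR^+$ and $\cR$ have the same order whenever the restarting bound is tight.
\end{remark}

\section{Main results}

We first give an algorithm that uses one recoverable policy to protect an arbitrary policy. We then show that the protection is cheap enough to be applied once for every scale of the budget, and deduce the main theorem.

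\subsection{An auditing algorithm}

A policy's \emph{pending action} is the action that it has proposed and for which it has not yet received feedback. Algorithm~\ref{alg:audit} plays the pending action of a policy $\pi$ almost all the time. On randomly marked intervals it compares this action with the actions of a recoverable policy $B$. If $B$ earns clearly more, an alarm is raised and $B$ takes over. A policy's own clock advances only when it receives feedback.

\begin{algorithm}[h]
\caption{The policy $\Audit(\pi,B)$}\label{alg:audit}
\begin{algorithmic}[1]
\State \textbf{Input}: a policy $\pi$ for horizon $T$, and an $(a,b,\rho)$-recoverable policy $B$.
\State \textbf{Initialize}: $h=2a+\sigma$ and $p=\min\{1,h/(L\rho T)\}$. Mark each dyadic interval independently with probability $p$.
\For{$t=1,\dots,T$}
\State Set $s_t=0$. Declare period $t$ \emph{reserved} with probability $1/L$.
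\If{$t$ is not reserved}
\State Play the pending action of $\pi$ and give the feedback to $\pi$.
\Else
\State If $t$ lies in a marked interval, draw $s_t\in\{-1,+1\}$ uniformly.
\State If $s_t=+1$, let $B$ play this period and give the feedback to $B$.
\State If $s_t\ne+1$, play the pending action of $\pi$ and withhold the feedback from $\pi$.
\EndIf
\If{$S(I):=\sum_{i\in I}s_iy_i\ge h$ for an interval $I$ ending at $t$ inside a marked interval}
\State Raise the \emph{alarm}: leave the loop and run a fresh copy of $B$ in all remaining periods.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the audit}

The first inequality below says that auditing does little harm to $\pi$. The second says that the audited policy is never much worse than $B$, however badly $\pi$ behaves.

\begin{lemma}\label{lem:audit}
For every $V\ge0$, the policy $\pi'=\Audit(\pi,B)$ satisfies
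\begin{align}
R_{\pi'}(V)&\le\frac{L+1}{L-1}\,R_\pi(V)+3(a+bV)+\frac{\sigma}{L},\label{eq:harm}\\
R_{\pi'}(V)&\le60L\,(a+bV+\sigma+L\rho T).\label{eq:protect}
\end{align}
\end{lemma}

\begin{proof}
Fix a sequence of variation at most $V$. We analyze the process in which the loop continues to period $T$ regardless of the alarm. Let $\tau$ be the period of the first alarm, or $T$ if there is none. This process agrees with $\pi'$ up to period $\tau$.

Let $u_t$ be the gap of the pending action of $\pi$ in period $t$. Let $w_t$ be the gap of the action of $B$ if $s_t=+1$, and $0$ otherwise. For an interval $I$ put
\[
U(I)=\sum_{t\in I,\ t\text{ reserved}}u_t,\qquad w(I)=\sum_{t\in I}w_t .
\]
The regret of $\pi'$ is at most
\begin{equation}\label{eq:decomp}
\underbrace{\E\sum_{t\le\tau}u_t}_{\mathcal A}\;+\;\underbrace{\E\,w([1,T])}_{\mathcal B}\;+\;\underbrace{\Pr(\text{alarm})\min\{T,\,a+bV+\rho T\}}_{\mathcal C}.
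\end{equation}

Write $D=\E\sum_{t\le T}u_t$. Both $u_t$ and the event $\{t\le\tau\}$ are determined before period $t$ is declared reserved or not. Also, given the set of reserved periods, $\pi$ faces a fixed subsequence. With (F1), these observations give
\begin{equation}\label{eq:thin}
\mathcal A=L\,\E\,U([1,\tau]),\qquad D=L\,\E\,U([1,T]),\qquad (1-1/L)D\le R_\pi(V).
\end{equation}
Given all the $s_t$, the policy $B$ also faces a fixed subsequence. Since $\Pr(s_t=+1)\le\frac1L\cdot Lp\cdot\frac12$,
\begin{equation}\label{eq:B}
\mathcal B\le a+bV+\rho pT/2\le a+bV+\min\{\rho T,\ h/(2L)\}.
\end{equation}

Let $\cG$ be the $\sigma$-field generated by the set of reserved periods and the entire run of $\pi$. It determines every $u_t$. Because $\pi$ receives nothing from reserved periods, conditioning on $\cG$ does not change the way in which the marks, the signs, the actions of $B$ and the feedback in reserved periods are drawn.

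Condition on $\cG$ and the marks. For a reserved period $t$ in a marked interval, let $\xi_t=s_ty_t+w_t-u_t/2$. Then $|\xi_t|\le2$, and its mean given the past is
\[
\tfrac12f_t^*-\tfrac12(f_t^*-u_t)-\tfrac12u_t=0 .
\]
By the Hoeffding--Azuma inequality and a union bound, the event
\begin{equation}\label{eq:good}
\cE:\qquad\big|S(I)+w(I)-U(I)/2\big|\le h/2\quad\text{for every interval $I$ inside a marked interval}
\end{equation}
fails with conditional probability at most $2T^2\exp(-\sigma^2/(32T))\le1/T$.

\medskip\noindent\emph{Proof of Eq.~\eqref{eq:harm}.}
On $\cE$, an alarm requires a marked interval $J$ with $U(J)\ge h$, because $w\ge0$. At most $LU([1,T])/h$ dyadic intervals satisfy this inequality. They are determined by $\cG$, and each is marked with probability $p$. By Eq.~\eqref{eq:thin},
\[
\Pr(\text{alarm})\le\frac1T+\frac{pD}{h}\le\frac1T+\frac{D}{L\rho T},
\qquad\text{so}\qquad
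\mathcal C\le a+bV+1+\frac DL .
\]
Combining this with $\mathcal A\le D$ and Eq.~\eqref{eq:B}, the sum in Eq.~\eqref{eq:decomp} is at most
\[
(1+1/L)D+2(a+bV)+\frac aL+\frac{\sigma}{2L}+1 .
\]
Eq.~\eqref{eq:harm} follows from Eq.~\eqref{eq:thin} and $\sigma\ge2L$.

\medskip\noindent\emph{Proof of Eq.~\eqref{eq:protect}.}
Condition on $\cG$. Since $u_t\le1\le h$, we can cut $[1,T]$ greedily into consecutive intervals $I_1,I_2,\dots$ with $8h\le U(I_i)\le9h$, followed by a remainder with $U<8h$. Let $J_i$ be the smallest dyadic interval containing $I_i$. Each $I_i$ has at least two periods, so it contains the two middle periods of $J_i$. The $J_i$ are therefore distinct, and they are marked independently.

Call $I_i$ \emph{tame} if $b\,\Var(I_i)+\rho|I_i|\le h/2$. At most $2(bV+\rho T)/h$ of the intervals are not tame. Say that a tame $I_i$ \emph{succeeds} if $J_i$ is marked and $w(I_i)\le2h$. On $\cE$, a success gives $S(I_i)\ge4h-2h-h/2\ge h$, so the alarm is raised by the end of $I_i$.

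Condition further on all the marks, on the play before a tame $I_i$, and on the signs in $I_i$. Then $B$ starts $I_i$ in some state and faces a fixed subsequence of $I_i$. By Definition~\ref{def:rec}, $w(I_i)$ has conditional mean at most $a+h/2\le h$. If $J_i$ is marked, Markov's inequality shows that $I_i$ succeeds with conditional probability at least $1/2$.

Let $M_k$ be the number of the first $k$ tame intervals whose $J_i$ is marked. The probability that these $k$ intervals all fail is at most $\E[2^{-M_k}\mid\cG]=(1-p/2)^k$. Hence the expected number of tame intervals not preceded by a success is at most $2/p$. We add the intervals that are not tame, the remainder, and the contribution of $\cE^c$, and obtain
\[
\E\big[U([1,\tau])\mid\cG\big]\le9h\left(\frac2p+\frac{2(bV+\rho T)}h+1\right)+1\le28h+18bV+27L\rho T .
\]
The last step uses $h/p\le h+L\rho T$ and $L\ge2$. By Eq.~\eqref{eq:thin},
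\[
\mathcal A\le L(56a+28\sigma+18bV+27L\rho T).
\]
Since $\mathcal B+\mathcal C\le2(a+bV+\rho T)$, Eq.~\eqref{eq:protect} follows.
\end{proof}

\subsection{Dynamic regret upper bound}

We now nest the audits, placing the policy with the smallest start-up cost outermost. Each audit treats everything inside it, including the inner audits, as one black box.

\begin{lemma}\label{lem:nest}
Let $K\le L$, and let $B_k$ be $(a_k,b_k,\rho_k)$-recoverable for $k=1,\dots,K$, with $a_k$ and $b_k$ non-increasing in $k$. Put $\pi_1=B_1$ and $\pi_k=\Audit(\pi_{k-1},B_k)$. Then for every $V\ge0$,
\[
R_{\pi_K}(V)\le600L\,\min_{k\le K}\,\big(a_k+b_kV+\sigma+L\rho_kT\big).
\]
\end{lemma}

\begin{proof}
Fix $k$. The right side of Eq.~\eqref{eq:protect}, with the parameters of $B_k$, bounds $R_{\pi_k}(V)$; for $k=1$ this is immediate from Definition~\ref{def:rec}. Apply Eq.~\eqref{eq:harm} at each of the at most $L$ later levels $j$, where $a_j+b_jV\le a_k+b_kV$. Since $(\frac{L+1}{L-1})^L\le9$,
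\[
R_{\pi_K}(V)\le9\big[60L(a_k+b_kV+\sigma+L\rho_kT)+3L(a_k+b_kV)+\sigma\big].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every class $\mathcal F$, metric $c$ and horizon $T$, there is a single policy $\pi$ such that
\[
R_\pi(V)\le C\left(\cR^+(T,V)\log^2T+\sqrt T\log^{3/2}T\right)\qquad\text{for all }V\in[2,T],
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $n_1>\dots>n_K=1$ be the powers of two not exceeding $T$, and let $r_k=r(n_k)+1/T$. Lemma~\ref{lem:self} gives $(4r_k,8r_k,4r_k/n_k)$-recoverable policies. The $r_k$ are non-increasing, so Lemma~\ref{lem:nest} applies. Let $\pi=\pi_K$.

Given $V$, put $N=\lfloor(V+1)/3\rfloor\ge1$, so that $3N-1\le V<6N-1$. Let $n_k$ be the largest power of two not exceeding $T/N$. Then $T/n_k\le2N$, and Lemma~\ref{lem:concat} gives
\[
a_k+b_kV+\rho_kT\le r_k(4+8V+8N)\le56Nr_k\le56\big(\cR^+(T,V)+1\big).
\]
Substituting this into Lemma~\ref{lem:nest} completes the proof.
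\end{proof}

Theorem~\ref{thm:main} applies even when the minimax rate of the class has not been determined. Its policy need not be computationally efficient, because Lemma~\ref{lem:self} uses a minimax policy and the function $W$.

\section{Connection between known-budget rates and adaptive rates}

In this section the benchmark is $\cR$, so nature never revises. We replace Lemma~\ref{lem:self} by an efficient construction that needs only guarantees on fixed sequences. In exchange, its bound depends on the known-budget regret at all shorter horizons.

\begin{lemma}\label{lem:blackbox}
Let $n\le T$ be a power of two, $\kappa\ge1$ and $v>0$. Suppose that for each $m\le n$ a policy $A_m$ has expected regret at most $\kappa\sqrt m$ on every fixed sequence of length $m$ and variation at most $v$. Then Algorithm~\ref{alg:rec} is $(a,a/v,a/n)$-recoverable, with $a=C\kappa L^3\sqrt n$.
\end{lemma}

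Let $\bar A$ run $A_1,A_2,A_4,\dots,A_n$ in turn. On a fixed sequence of any length $m\le n$ and variation at most $v$, its expected regret is at most $\kappa\sum_{2^j\le m}2^{j/2}\le4\kappa\sqrt m$.

\begin{algorithm}[h]
\caption{A recoverable policy built from known-budget policies}\label{alg:rec}
\begin{algorithmic}[1]
\State \textbf{Input}: $n$, $\kappa$ and the policies $A_m$. Set $h=10^4\kappa L^2\sqrt n$ and $q_J=|J|/(24Ln)$.
\State\label{line:run} Start a \emph{run} with a fresh copy of $A_n$, the \emph{incumbent}. Give each dyadic $J\subseteq[1,n]$ with $|J|\ge\sqrt n$ a set of $3L$ \emph{challengers}, each a fresh copy of $\bar A$ with score $S=0$.
\For{$t=1,\dots,n$}
\State Select at most one challenger, so that each challenger of each $J\ni t$ has probability $q_J$. Draw $s_t\in\{-1,+1\}$ uniformly.
\State If none is selected, play the incumbent's pending action and give it the feedback.
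\State If one is selected, it is not retired, and $s_t=+1$, let it play and give it the feedback.
\State In all other cases, play the incumbent's pending action and withhold the feedback.
\State If a challenger is selected and is not retired, add $s_ty_t/q_J$ to its score. \emph{Retire} it if $S\le-h$. Raise the \emph{alarm} and leave the loop if $S\ge h$.
\EndFor
\State Return to Line~\ref{line:run}.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:blackbox}]
In each period the selection probabilities sum to at most $1/4$. The sum of $q_J$ over all challengers is at most $L/8$. There are at most $6LT$ challengers, and $1/q_J\le24L\sqrt n\le h$.

Start in any state, after period $t_0$ of a run, and fix objectives of variation at most $v$ for the periods $(t_0,n]$. As before, let the loop continue regardless of the alarm, and let $\tau$ be the period of the first alarm, or $n$ if there is none. Let $u_t$ be the gap of the incumbent's pending action, and now put $U(I)=\sum_{t\in I}u_t$.

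We first define a good event. Fix a challenger of $J$, and let $w_t$ be its gap when it plays and $0$ otherwise. For each period $t>t_0$ in $J$ that it begins unretired, put
\[
\xi_t=\mathbf 1\{\text{it is selected}\}\,(s_ty_t+w_t)/q_J-u_t/2 .
\]
As in Lemma~\ref{lem:audit}, these are martingale differences. They are bounded by $72L\sqrt n$, and their conditional variances sum to at most $4|J|/q_J=96Ln$. By Freedman's inequality \citep{freedman}, some partial sum exceeds $\lambda=h/4$ in absolute value with probability at most
\[
2\exp\left(-\frac{\lambda^2}{192Ln+48L\sqrt n\,\lambda}\right)\le2^{-8L}.
\]
Outside this event, on every initial segment $I$ of those periods, the change $\Delta S$ of the score satisfies
\begin{equation}\label{eq:score}
\big|\Delta S+w(I)/q_J-U(I)/2\big|\le h/4 .
\end{equation}

Next suppose that $J\subseteq(t_0,n]$, so that the challenger is fresh. Let $N$ count the periods in which it is selected with $s_t=+1$. Since $\E2^N\le e^{q_J|J|/2}$, we have $N\le q_J|J|+8L$ except with probability $2^{-8L}$.

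Condition on all selections and signs, and suppose these bounds on $N$ hold. If retired challengers are continued on simulated feedback, then the fresh challengers run independently on fixed subsequences. Each has expected total gap at most
\[
4\kappa\sqrt{q_J|J|+8L}\le q_J\cdot280\kappa L^{3/2}\sqrt n\le q_Jh/4 .
\]
Call a challenger \emph{good} if its total gap is at most $q_Jh/2$. By Markov's inequality, $J$ has no good challenger with probability at most $2^{-3L}$.

Let $\cE$ be the event that Eq.~\eqref{eq:score} holds for all challengers and that every dyadic $J\subseteq(t_0,n]$ with $|J|\ge\sqrt n$ has a good challenger. Since $2^L\ge2T$ and $L\le T$,
\[
\Pr(\cE^c)\le12LT\,2^{-8L}+2T\,2^{-3L}\le1/(4T).
\]

\medskip\noindent\emph{The cost of a run.}
On $\cE$, the score of a good challenger stays at or above $-3h/4$, so it is never retired. If $J\subseteq(t_0,\tau-1]$, its final score is below $h$, and Eq.~\eqref{eq:score} gives $U(J)\le4h$. The same bound is trivial when $|J|<\sqrt n$. The interval $(t_0,\tau-1]$ is a union of at most $2L$ dyadic intervals, so
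\[
U((t_0,\tau])\le8Lh+1\le9Lh .
\]

Now take any challenger that is unretired at $t_0$, fresh or not. Its score is below $h$ at $t_0$ and never falls below $-h-1/q_J\ge-2h$. By Eq.~\eqref{eq:score}, its total gap in $(t_0,\tau]$ is at most
\[
q_J\left(\tfrac12U(J\cap(t_0,\tau])+\tfrac{13}4h\right).
\]
The sum over all challengers is at most $\frac18U((t_0,\tau])+\frac12Lh$. Thus the rest of the run costs at most $11Lh$ on $\cE$, and at most $12Lh$ in expectation.

\medskip\noindent\emph{The number of runs.}
Suppose $t_0=0$. Given the selections, the incumbent faces a fixed subsequence, and it receives each period with probability at least $3/4$. Hence $\E\,U([1,n])\le\frac43\kappa\sqrt n$. On $\cE$, an alarm requires $U([1,n])\ge h$ by Eq.~\eqref{eq:score}. By Markov's inequality, a fresh run raises the alarm with probability at most $1/2$.

On a sequence of length at most $n$ and variation at most $v$, every run after the current one can end only by an alarm. The expected number of such runs is therefore at most $2$, and the expected regret is at most $36Lh$. The lemma follows from (F2).
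\end{proof}

\begin{theorem}\label{thm:oblivious}
Let $\kappa(n)=1+\max_{m\le n}\cR(m,1)/\sqrt m$. For every class $\mathcal F$, metric $c$ and horizon $T$, there is a single policy $\pi$ such that
\[
R_\pi(V)\le C\,\kappa(T/V)\sqrt{VT}\,\log^5T\qquad\text{for all }V\in[1,T].
\]
In particular, the following hold for $\alpha\in[1/2,1]$.
\begin{enumerate}
\item If $\cR(m,1)\le\kappa_0m^\alpha$ for all $m\le T$, with $\kappa_0\ge1$, then $R_\pi(V)\le C\kappa_0V^{1-\alpha}T^\alpha\log^5T$.
\item If $\cR(m,1)$ equals $m^\alpha$ up to constant and logarithmic factors, then $R_\pi(V)=\tilde O(\cR(T,V))$ uniformly over $V\in[1,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each power of two $n\le T$, apply Lemma~\ref{lem:blackbox} with $v=1$ and $\kappa=\kappa(n)$. The resulting $a=b=C\kappa(n)L^3\sqrt n$ increase with $n$, so Lemma~\ref{lem:nest} applies with $n$ in decreasing order. For the largest power of two $n\le T/V$,
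\[
a+bV+\rho T\le4Va\le C\kappa(T/V)L^3\sqrt{VT}.
\]
This proves the main bound. Part 1 follows from $\kappa(n)\le2\kappa_0n^{\alpha-1/2}$. For part 2, let $N=\lfloor(V+1)/2\rfloor\in[V/3,V]$. Lemma~\ref{lem:concat} gives $\cR(T,V)\ge N\,\cR(\lfloor T/N\rfloor,1)$, which matches part 1 up to logarithmic factors.
\end{proof}

The same proof works with any known-budget policies $A_m$ and their regret bounds in place of the minimax ones. Challengers can be created when they are first selected, and each marked interval needs only a running maximum of suffix sums. The reduction therefore adds polylogarithmic work per period.

As an example, consider smooth and strongly concave objectives on a domain in $\mathbb R^d$, with maximizers bounded away from the boundary. Let $c$ be the volume-normalized $L_p$ distance. \citet{cww} proved that the known-budget rate under bandit feedback is $T(V/T)^{2p/(6p+d)}$ up to logarithmic factors, and they left adaptivity open. Theorem~\ref{thm:oblivious} with $\alpha=(4p+d)/(6p+d)$ attains this rate for all $V\ge1$ without knowing $V$.

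A different choice of $v$ recovers the theorem of \citet{wang}, including budgets below $1$.

\begin{corollary}
Let $c$ be the sup-norm distance and $\kappa\ge1$. Suppose that for each $m\le T$ some policy has expected regret at most $\kappa\sqrt m$ against the best single action on every fixed sequence of length $m$. Then one policy has $R_\pi(V)=\tilde O(\kappa\sqrt T+\kappa^{2/3}V^{1/3}T^{2/3})$ for all $V\in[0,T]$.
\end{corollary}

\begin{proof}
Take $v=\kappa/\sqrt n$. As in Remark~\ref{rem:restart}, the dynamic regret on $m\le n$ periods with variation at most $v$ is at most $\kappa\sqrt m+2mv\le3\kappa\sqrt m$. Lemma~\ref{lem:blackbox} gives $a=C\kappa L^3\sqrt n$, $b=CL^3n$ and $\rho=a/n$. Apply Lemma~\ref{lem:nest}, and evaluate its bound at the largest power of two $n\le\min\{T,(\kappa T/V)^{2/3}\}$.
\end{proof}

For smooth and strongly concave objectives with interior maximizers, \citet[Theorem 1]{liu} give expected regret $\tilde O(d\sqrt m+d^2)$ against the best single action. Since regret is also at most $m$, we may take $\kappa=\tilde O(d)$. The corollary then gives $\tilde O(d\sqrt T+d^{2/3}V^{1/3}T^{2/3})$, which improves both powers of $d$ in \citet{wang}.

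\section{Limits of adaptivity}

The constants in Theorems~\ref{thm:main} and~\ref{thm:oblivious} do not depend on the class, so the counterexamples below may depend on $T$.

\subsection{The square-root barrier}

\begin{theorem}\label{thm:sqrt}
Let $\gamma\in(0,1/2)$. There is a class of three objectives on two actions, with Bernoulli rewards, in which every policy has regret at least $T^\gamma/32$ on a constant sequence or at least $\sqrt T/64$ on some sequence. Moreover:
\begin{enumerate}
\item For the sup-norm distance, $\cR^+(T,2)\le C$ and $\cR^+(T,T)\le T^\gamma$.
\item For each $\alpha\in(0,\gamma)$ there is a metric under which $\cR(m,V)\le CV^{1-\alpha}m^\alpha\log T$ for all $m\le T$ and $V\ge1$, while the variation $V$ of every sequence satisfies $V^{1-\alpha}T^\alpha\le T^{1/2-\alpha(1/2-\gamma)}$.
\end{enumerate}
\end{theorem}

Given $\beta<1/2$, choose $\gamma>\beta$. Part 1 then shows that Theorem~\ref{thm:main} fails by a power of $T$ if its $\sqrt T$ is replaced by $T^\beta$. In the same way, part 2 shows that part 1 of Theorem~\ref{thm:oblivious} fails by a power of $T$ for every $\alpha\in(0,1/2)$.

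\begin{proof}
Let $\Delta=T^{-1/2}/16$ and $\delta=T^{\gamma-1}/16$. The mean rewards of actions $1$ and $2$ are
\[
f^0=\big(\tfrac12,\ \tfrac12-\delta\big),\qquad f^\pm=\big(\tfrac12\pm\tfrac14,\ \tfrac12\pm\tfrac14+\Delta\big).
\]
Let $P$ be the law of the play under the constant sequence $f^0$. Let $Q$ be its law when the $f_t$ are drawn in advance, independently and uniformly from $\{f^+,f^-\}$. Under $Q$ the two actions give independent Bernoulli rewards with means $1/2$ and $1/2+\Delta$. Hence
\[
\mathrm{KL}(P\|Q)\le\frac{T(2\Delta)^2}{1/4-\Delta^2}\le\frac{17}{256},
\]
and by Pinsker's inequality the total variation distance is at most $1/4$. If action $2$ is played at least $T/2$ times in expectation under $P$, the regret under $P$ is at least $\delta T/2$. Otherwise action $1$ is played at least $T/4$ times in expectation under $Q$, and the regret under $Q$ is at least $\Delta T/4$. This proves the lower bound.

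For the upper bounds we use two policies. The first always plays action $2$ and has regret at most $\delta m$ over $m$ periods. The second plays action $1$ exactly when the average of the last $\ell=\lceil512\ln T\rceil$ rewards is within $1/8$ of $1/2$, and it plays arbitrarily in the first $\ell$ periods.

By the Hoeffding--Azuma inequality, against any strategy of nature, the average noise in every window is below $1/16$ in absolute value except with probability $2T^{-3}$. On this event the second policy errs only in the first $\ell$ periods and in the $\ell$ periods starting at each change. With at most $S$ changes, its regret is at most $\Delta\ell(S+2)$.

In the sup-norm each change costs at least $1/4$, and $\Delta\ell\le C$. This gives part 1. For part 2, let $c(f,g)=\eta\mathbf 1\{f\ne g\}$, where $\eta^{1-\alpha}=\delta^\alpha\Delta^{1-\alpha}$. For $V\ge1$,
\[
\cR(m,V)\le3\ell\min\{\delta m,\ \Delta V/\eta\}\le3\ell(\delta m)^\alpha(\Delta V/\eta)^{1-\alpha}=3\ell\,V^{1-\alpha}m^\alpha .
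\]
Every sequence has variation $V\le\eta T$, so $V^{1-\alpha}T^\alpha\le(\delta T)^\alpha(\Delta T)^{1-\alpha}\le T^{1/2-\alpha(1/2-\gamma)}$.
\end{proof}

\subsection{A class in which the budget is valuable}

One might expect the revisions in Theorem~\ref{thm:main} to be an artifact of the proof. The next result shows that they are not.

\begin{theorem}\label{thm:fail}
Let $T\ge16$, $K=\lceil\sqrt T\rceil$, and let $m\in[2,K]$ be an integer. There is a finite class on a finite domain, with the sup-norm distance and feedback $y_t=f_t(x_t)$, such that:
\begin{enumerate}
\item $\cR(T,V)\le70V^2K$ for every integer $V\in[1,K]$.
\item Every policy $\pi$ has $R_\pi(1)\ge mK/24$ or $R_\pi(m)\ge T/(12m)$.
\end{enumerate}
Consequently, for $m=\lceil T^{1/8}\rceil$, every policy has $R_\pi(V)\ge C^{-1}T^{1/8}\big(\cR(T,V)+\sqrt T\big)$ for $V=2$ or for $V=m$.
\end{theorem}

The objectives come in families. In a harmless family, moving between members uses almost no variation. In the other families every move uses a constant amount, and one member may hide a rewarding action. The learner can recognize that it is still in the same family, but it cannot read the family's type. We arrange this with the secret sharing scheme of \citet{shamir}. A learner who knows $V$ can count moves and conclude that the family is harmless. A learner who does not know $V$ must keep searching.

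\begin{proof}
Let $q>T^4$ be a prime, and identify $[m]\times[K]$ with a set of non-zero elements of $\mathbb F_q$. Let $\Theta$ be the set of polynomials of degree at most $T+1$ over $\mathbb F_q$. Fix an injection $\iota:[m]\times\mathbb F_q\to[0,1/(4T)]$.

There is one objective $f_{\theta,j}$ for each $\theta\in\Theta$ and each index $j\in[m]$. Its \emph{label} is $(\theta,0)$ if $\theta(0)=0$, and $(\theta,j)$ otherwise. The actions are of two kinds. A pair $(k,z)$, with arm $k\in\{0,\dots,K\}$ and $z\in\mathbb F_q\setminus\{0\}$, has reward
\[
f_{\theta,j}(k,z)=\iota(j,\theta(z))+\begin{cases}1/3&\text{if }k=0,\\ 2/3&\text{if }k\ge1\text{ and }\theta(0)=(j,k),\\ 0&\text{otherwise.}\end{cases}
\]
In the second case we call $k$ the \emph{winning arm}. In addition, each possible label is an action, with reward $1/3$ under the objectives having that label and $0$ under all others.

Objectives with different labels are at distance at least $1/3$. Distinct objectives with the same label have no winning arm and are at distance at most $1/(4T)$.

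\medskip\noindent\emph{Proof of part 1.}
Put $S=3V$. A sequence of variation at most $V$ changes label at most $S$ times. It therefore contains at most $S+1$ polynomials, and a polynomial with $\theta(0)\ne0$ appears with at most $S+1$ indices.

The policy draws $z$ uniformly once and plays only pairs $(k,z)$. Each reward then reveals whether $k$ is winning, together with the \emph{signature} $(j,\theta(z))$. Two distinct polynomials agree at no more than $T+1$ points. So, except with probability $1/T$, the polynomials in the fixed sequence take distinct values at $z$. Assume that they do; then a signature identifies an objective in the sequence.

The policy starts with arm $0$. Later, with $s$ denoting the signature seen in the previous period, it uses the first rule that applies:
\begin{enumerate}
\item[(a)] If an arm has won in a period with signature $s$, play it.
\item[(b)] Make a \emph{test for $s$}: play an arm in $[K]$ not yet played in a period with signature $s$. This rule applies if such an arm exists, fewer than $K+S$ tests have been made for $s$, and the value $\theta(z)$ in $s$ has been seen with at most $S+1$ indices.
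\item[(c)] Play arm $0$.
\end{enumerate}
Tests are made for at most $(S+1)^2$ signatures, so there are at most $(S+1)^2(K+S)$ tests.

Suppose the objective with signature $s$ has a winning arm. Then the condition on indices in (b) always holds. Each test for $s$ checks a new arm under this objective unless the label changes in that period, which happens at most $S$ times. The winning arm is thus found within $K+S$ tests, and rule (c) is never used for $s$.

It follows that the gap is at most $1/(4T)$ in every period other than the first period, the tests and the label changes. The regret is at most
\[
(S+1)^2(K+S)+(S+1)+\tfrac14+1\le70V^2K .
\]

\medskip\noindent\emph{Proof of part 2.}
Split $[1,T]$ into $m$ consecutive blocks, each of length at least $T/(2m)$. For $e\in\{0\}\cup([m]\times[K])$, environment $e$ draws $\theta$ in advance, uniformly subject to $\theta(0)=e$, and uses $f_{\theta,j}$ on block $j$. Its variation is at most $1$ if $e=0$, and at most $m$ in all cases.

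Consider a reference process with the same $\theta$, in which no arm wins and all label actions return $0$. Given $\theta(0)=e$, the values of $\theta$ at any $T+1$ distinct non-zero points are independent and uniform. The law of the reference play is therefore the same for all $e$. Given that play, $\theta$ is still uniform on at least $q$ polynomials, so a label containing $\theta$ is played with probability at most $T/q$. The real play coincides with the reference play unless such a label is played or, when $e=(j,k)$, arm $k$ is played in block $j$.

Let $N$ be the expected number of plays of arms in $[K]$ in the reference process. In environment $0$ each such play has gap at least $1/3$. If $N>mK/4$, the regret there is at least $(N-T^2/q)/3\ge mK/24$, because $mK\ge8$.

If $N\le mK/4$, then for some $(j,k)$ the reference process plays arm $k$ in block $j$ with probability at most $1/4$. In environment $(j,k)$, with probability at least $3/4-T/q\ge1/2$, the winning arm is never played in block $j$. Every period of that block then has gap at least $1/3$, so the regret is at least $T/(12m)$. In both cases the bound holds on average over $\theta$, and hence for some fixed sequence.
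\end{proof}

\section{Concluding remarks}

We have compared learners who know the variation budget with learners who do not, over arbitrary classes of objectives. Up to logarithmic factors and an additive $\sqrt T$, the knowledge can be dropped for $V\ge2$ whenever the known-budget guarantee tolerates one revision per unit of budget. It can also be dropped for every rate $V^{1-\alpha}T^\alpha$ with $\alpha\ge1/2$. Outside these cases it can be worth a power of $T$.

Two questions remain. We do not know whether the factor $\log^2T$ in Theorem~\ref{thm:main} can be made constant. Also, the class in Theorem~\ref{thm:fail} is exponentially large, and it would be interesting to know whether Theorem~\ref{thm:main} holds with $\cR$ in place of $\cR^+$ at a cost polynomial in $\log|\mathcal F|$.

\end{document}
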